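# Contractive kinetic Langevin samplers with exponentially small bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a sampler must pay a power of $1/\epsilon$ for being contractive, and show that it need not. For strongly convex potentials whose gradient may grow superlinearly, we construct a tamed splitting of the kinetic Langevin SDE that contracts for every realization of its noise. It reaches accuracy $\epsilon$, in $2$-Wasserstein and total variation distance, with a number of gradient evaluations polynomial in the dimension and in $\log(1/\epsilon)$. There is no accept/reject step and no Hessian assumption. The bias is cancelled by shifting probability between two values of a small random friction. The output is a Lipschitz function of the Gaussian noise, with a constant arbitrarily close to that of Caffarelli's contraction theorem, so it satisfies a log-Sobolev inequality with an almost optimal constant. In contrast, approximating Caffarelli's own map by monotone maps takes at least of order $\epsilon^{-1/2}$ queries, even on the line.

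## 1 Introduction

Suppose that we wish to draw from $\pi\propto e^{-u}$ on $\mathbb R^d$ and can evaluate only $\nabla u$. A standard approach is to discretize the kinetic Langevin SDE

$$dx_t=v_t\,dt,\qquad dv_t=-\big(\gamma v_t+\nabla u(x_t)\big)dt+\sqrt{2\gamma}\,dB_t, \tag{1}$$

whose invariant measure is $\Pi=\pi\otimes\mathcal N(0,I_d)$.

If $u$ is strongly convex, $\nabla u$ is Lipschitz and $\gamma$ is large, the usual discretizations are *contractive*: two copies driven by the same noise approach each other at every step [7, 14, 17]. Lytras and Mertikopoulos [15] extended this to gradients of polynomial growth, by a taming that preserves monotonicity. Contraction gives log-Sobolev inequalities for the iterates [15, 17], which closeness to $\pi$ in total variation or Wasserstein distance does not give.

These schemes are biased. Those of [15] need $\tilde{\mathcal O}(\epsilon^{-1})$ iterations to reach accuracy $\epsilon$, and $\tilde{\mathcal O}(\epsilon^{-1/2})$ for OBABO when the Hessian is locally Lipschitz. A Metropolis filter or rejection sampling reduces the dependence on $\epsilon$ to $\operatorname{polylog}(1/\epsilon)$ [1, 5, 6], but makes the update discontinuous in both the state and the noise. Both kinds of scheme appear in [15], where the total variation analysis compares a contractive, biased chain with an exact, Metropolized one. This leads to two questions.

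- Can a scheme that contracts for every realization of its noise reach accuracy $\epsilon$ with $\operatorname{polylog}(1/\epsilon)$ gradient evaluations?
- Caffarelli's theorem [4] says that an $m$-strongly log-concave law is an $m^{-1/2}$-Lipschitz image of a Gaussian. Can such a sampler realize this constant, up to a small slack?

We answer both questions affirmatively, under the convexity and growth assumptions of [15].

1. **A continuous substitute for the Metropolis filter.** We insert a corrector step into a tamed ABOBA splitting. The resulting scheme contracts for every value of the noise (Theorem 1).
2. **Lipschitz dependence and log-Sobolev inequality.** For any prescribed $\nu\in(0,1]$, the position is $(1+\nu)m^{-1/2}$-Lipschitz in the whole noise sequence and $2m^{-1}$-Lipschitz in $\nabla u$, uniformly in time (Theorem 2).
3. **High accuracy.** The cost of accuracy $\epsilon$ is polynomial in $d$, $1/\nu$ and $\log(1/\epsilon)$, on every run (Theorem 3 and Corollary 4).
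4. **Lower bounds.** A nearly logarithmic cost is unavoidable, and monotone transport maps have polynomial cost (Proposition 5).

The degree of our polynomial is large and we have not optimized it. The result concerns what is achievable, and is not a practical recommendation.

**Notation.** We write $\mathcal N$ for the standard Gaussian measure in any dimension and $\Phi$ for its distribution function on $\mathbb R$. The right angle is denoted by $\alpha_0$, since $\pi$ is the target. The projection onto the closed ball $B(0,R)$ is $\mathsf p_R$, and $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[0,1]$. For $c\in[0,1]$ we set

$$\operatorname{mix}_c(X,\Xi)=cX+\sqrt{1-c^2}\,\Xi,\qquad \mathsf O_cF(X)=\int F(\operatorname{mix}_c(X,\Xi))\,d\mathcal N(\Xi).$$

The operators $\mathsf O_c$ are self-adjoint, contract every $L^p(\mathcal N)$ and satisfy $\mathsf O_c\mathsf O_{c'}=\mathsf O_{cc'}$. If $\int F\,d\mathcal N=0$, then $\|\mathsf O_cF\|_2\le c\|F\|_2$.

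Total variation is $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. A law $\mu$ satisfies a log-Sobolev inequality (LSI) with constant $C_{LSI}$ if $\operatorname{Ent}_\mu(F^2)\le C_{LSI}\int|\nabla F|^2d\mu$ for all smooth $F$.

## 2 Preliminaries

### 2.1 Blanket assumptions

Let $u\in C^1(\mathbb R^d)$ and $h=\nabla u$. Replacing $u(x)$ by $u(x/\sqrt m)$, we normalize the convexity constant to $m=1$.

**Assumption 1.** For all $x,y$, we have $\langle h(x)-h(y),x-y\rangle\ge|x-y|^2$.

**Assumption 2.** There are $L\ge1$ and $l\ge0$ such that $|h(0)|\le L$ and, for all $x,y$,
$$|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y|.$$

Let $\mathcal U(d,L,l)$ be the class of such potentials. The case $l=0$ is that of a globally Lipschitz gradient.

### 2.2 Parameters

Given $\epsilon\in(0,1/2)$ and $\nu\in(0,1]$, set

$$r=r_l+8(d+L)+\nu^{-1}+\log(1/\epsilon),\qquad H=\lceil(7r)^{l+2}\rceil .$$

The friction is $\gamma=H^2$ and the stepsize is $\lambda=2s$, where $s=H^{-c_0}$. We also use

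$$\eta=e^{-\gamma\lambda},\quad \kappa=\lambda/\gamma,\quad \beta=s^{2/3},\quad K=\lceil 2H/\beta^2\rceil,\quad \delta=e^{-r^2/16}.$$

The letter $C$ denotes absolute constants that do not depend on $c_0$, while $C'$ may depend on $c_0$. We first fix the absolute constant $c_0$ so large that the finitely many inequalities of the form $H^Cs^{1/6}\le1$ used below hold. We then fix $r_l$, depending only on $l$, so large that the finitely many inequalities of the form $H^{C'}\le e^r$ and $r\ge C'$ hold. In particular $\delta\le s$.

Let $X\sim\pi$. Integration by parts gives $\mathbb E\langle X,h(X)\rangle=d$, hence $(\mathbb E|X|^2)^{1/2}\le\sqrt d+L\le r/8$. Strong log-concavity gives $\mathbb P(|X|\ge\mathbb E|X|+t)\le e^{-t^2/2}$ [2]. Therefore, for $r_l$ large,

$$\mathbb P(|X|\ge r/2)\le\delta,\qquad \mathbb E|X|^4\le r^4,\qquad \mathbb E|h(X)|\le H. \tag{2}$$

### 2.3 The ABOCBA splitting

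We write the force as $x+g(x)$, where for now $g$ is any bounded continuous vector field. Fix $y\in\mathbb R^d$ and a sign $\sigma\in\{-,+\}$, and put $k(a)=s\,g(y+\sigma sa)$. For $X=(v,\zeta,t)\in\mathbb R^{2d+1}$, define

$$\begin{aligned}
\alpha&=\alpha_0\Phi(t), & a&=v\cos\alpha+\zeta\sin\alpha,\\
\tilde v&=v-\alpha_0k(a)\sin\alpha, & \zeta'&=\zeta+\alpha_0k(a)\cos\alpha,\\
v'&=\tilde v-sy, & b&=\tilde v\sin\alpha-\zeta'\cos\alpha .
\end{aligned} \tag{3}$$

The *kick* is the map $\Psi_\sigma(X)=(v',\zeta',t)$. Since $a=\tilde v\cos\alpha+\zeta'\sin\alpha$, it is a shear followed by a translation. It therefore preserves Lebesgue measure, and both it and its inverse cost one evaluation of $g$.

A subscript $v$ denotes the first block of a vector in $\mathbb R^{2d+1}$. One step from $(x,v)$ reads

$$\begin{aligned}
&\text{(A)}&& y=x+sv,\\
&\text{(B)}&& X_0=(v,\zeta_1,t_1),\qquad v_1=\Psi_-(X_0)_v,\\
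&\text{(O)}&& v_2=\operatorname{mix}_\eta(v_1,\xi),\qquad X_2=(v_2,\zeta_2,t_2),\\
&\text{(C)}&& \theta=\beta\operatorname{clip}\big(3\Phi(t_0)-1+3\phi\big),\qquad X_3=X_2\cos\theta+\Xi\sin\theta,\\
&\text{(B)}&& v_4=\Psi_+(X_3)_v,\\
&\text{(A)}&& x^+=y+sv_4 .
\end{aligned} \tag{4}$$

Here $\xi,\zeta_i,t_i,\Xi$ are independent standard Gaussians, and the scalar $\phi$ is defined in Section 3.2. The weight $\alpha_0\sin\alpha$ has mean one. Without (C), the step is thus a randomized ABOBA discretization of (1). Step (C) adds a random friction of size $\theta^2\le s^{4/3}$, which is small compared with the stepsize.

## 3 Taming and correction

### 3.1 Monotonicity preserving taming

We use a variant of the construction in [10, 15]. With $g_0(x)=h(x)-x$, let

$$g_r(x)=\operatorname{clip}\Big(3-\frac{|x|}r\Big)\,g_0(x)+\frac H{6r}\big(\mathsf p_{3r}(x)-\mathsf p_r(x)\big).$$

**Lemma 1.** The field $g_r$ is monotone and equals $g_0$ on $B(0,r)$. Its supremum norm and its Lipschitz constant are at most $H/2$. For two potentials $u,\tilde u\in\mathcal U(d,L,l)$,
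$$\|g_r-\tilde g_r\|_\infty\le\Delta_h:=\sup_{B(0,3r)}|h-\tilde h|.$$

### 3.2 The correction term

Keep the notation (3), and put $v_-=v$ and $v_+=v'$. For an auxiliary standard Gaussian $\vartheta=(\chi,\tau)\in\mathbb R^d\times\mathbb R$, let

$$\Lambda(a_1,a_2)=\big\langle a_1-a_2,\;k\big(a_2+\Phi(\tau)(a_1-a_2)\big)\big\rangle .$$

Define the following functions of $X$ and $\vartheta$:

$$\begin{aligned}
\hat M&=-\alpha_0\langle b,k(a)\rangle+\Lambda(\tilde v,\chi),\qquad\qquad \hat\ell=\Lambda(\chi,0),\\
\hat R&=s\langle y,v_\sigma-v'\rangle+\Lambda(v_\sigma,\tilde v)+\tfrac{s^2}2\big(\sigma|v_\sigma|^2-|y|^2\big)-\tfrac{\alpha_0^2}2|k(a)|^2,\\
\hat D&=\hat M+\hat\ell+\hat R .
\end{aligned}$$

Take independent copies $\vartheta_0,\dots,\vartheta_H$. A subscript $j$ on an estimator means that it uses $\vartheta_j$. With the empty product equal to $1$, let

$$\mathsf e_n^\pm=\sum_{j=n}^H\frac{(\pm1)^j}{j!}\hat D_1\cdots\hat D_j .$$

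We define three estimators:

- $\hat q=\hat R_0+\mathsf e_2^+$, with $\sigma=-$;
- $\hat p=\mathsf e_2^-+\mathsf e_1^-\hat M_0-\hat R_0$, with $\sigma=+$;
- $\hat\rho=\mathsf e_0^-$, with $\sigma=-$, computed from a second, independent family of $\vartheta$'s.

Finally, take further independent standard Gaussians $\xi',\zeta_3,t_3,t_4,\Xi'$. Put $\theta'=\beta\operatorname{clip}(3\Phi(t_4)-1)$ and $b_j=\cos^j\beta$, and set

$$\phi=\hat\rho(X_0)\sum_{j=0}^{K-1}\Big[\hat q\circ\Psi_-^{-1}\big(\operatorname{mix}_{\eta b_j\cos\theta'}(v_2,\xi'),\zeta_3,t_3\big)-\hat p\big(\operatorname{mix}_{b_j}(X_2,\Xi')\big)\Big]. \tag{5}$$

All terms of the sum share the same auxiliary variables. Note that $\phi$ does not depend on $(t_0,\Xi)$.

Let $\omega$ collect all the Gaussians introduced so far. The pair $(v,\omega)$ has dimension at most $H^2$.

### 3.3 The tamed scheme

Unwinding (4) gives

$$v_4=\eta v+\sqrt{1-\eta^2}\,\xi-(1+\eta)sy-s\sum_{i=1}^2w_i\,g(y+e_i)+e_0, \tag{6}$$

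where

$$w_1=\eta\alpha_0\sin\alpha(X_0),\quad w_2=\alpha_0\sin\alpha(X_3),\quad e_1=-s\,a(X_0),\quad e_2=s\,a(X_3),\quad e_0=(X_3-X_2)_v .$$

**Definition (tamed ABOCBA).** Given $z=(x,v)$ and a standard Gaussian seed $\Omega=(\omega,G)$ with $G\in\mathbb R^{2d}$, put $y=x+sv$.

1. Compute $w_1,w_2,e_0,e_1,e_2$ with $g=g_r$ from the projected inputs $\mathsf p_{H^2}(y)$, $\mathsf p_{H^2}(v)$, $\mathsf p_{H^2}(\omega)$.
2. Let $v^+$ be the right side of (6), with these coefficients, with $g=g_r$, and with the unprojected $y,v,\xi$.
3. Return $\mathcal F_u(z,\Omega)=(y+sv^+,v^+)+\delta G$.

One step uses $\mathcal O(KH)\le H^{C'}$ gradient evaluations. The tiny noise $\delta G$ serves only to pass from Wasserstein distance to total variation.

We write $P$ for the Markov kernel of the scheme and $z_n=(x_n,v_n)$ for its iterates. The seeds of the first $n$ steps are concatenated into one vector $\boldsymbol\Omega$.

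## 4 Main results

Throughout, $u,\tilde u\in\mathcal U(d,L,l)$ and the parameters are those of Section 2.2. We use the norm

$$\|(x,v)\|_\gamma=|x+v/\gamma|+|v|/\gamma^2,\qquad\text{which satisfies}\qquad \frac{|z|}{2\gamma^2}\le\|z\|_\gamma\le2|z|. \tag{7}$$

### 4.1 Results for the tamed ABOCBA scheme

**Theorem 1 (contraction).** For all $z,\tilde z$ and every $\Omega$,
$$\|\mathcal F_u(z,\Omega)-\mathcal F_u(\tilde z,\Omega)\|_\gamma\le\Big(1-\frac\lambda{2\gamma}\Big)\|z-\tilde z\|_\gamma .$$

**Theorem 2 (Lipschitz dependence and LSI).** Run the scheme from the same deterministic point twice, once with $(u,\boldsymbol\Omega)$ and once with $(\tilde u,\tilde{\boldsymbol\Omega})$. For every $n$ and all values of the seeds,
$$|x_n-\tilde x_n|\le(1+\nu)|\boldsymbol\Omega-\tilde{\boldsymbol\Omega}|+2\Delta_h,\qquad |v_n-\tilde v_n|\le3|\boldsymbol\Omega-\tilde{\boldsymbol\Omega}|+\Delta_h .$$
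Consequently $\mathcal L(x_n)$ satisfies an LSI with constant $2(1+\nu)^2$, and $\mathcal L(z_n)$ satisfies one with constant $26$.

**Theorem 3 (convergence).** For every initial law $\mu$ with finite second moment and every $n\ge n_0:=\lceil H/\kappa\rceil$,
$$W_2(\mu P^n,\Pi)+\|\mu P^n-\Pi\|_{TV}\le e^{-2r}\big(1+W_2(\mu,\Pi)\big).$$

Start the chain at the origin and let $T_u(\boldsymbol\Omega)=x_{n_0}$. The initial distance to $\Pi$ is at most $r$, and $(1+r)e^{-2r}\le\epsilon$. This gives the following.

**Corollary 4 (algorithmic Caffarelli theorem).** There are explicit maps $T_u:\mathbb R^N\to\mathbb R^d$, for $u\in\mathcal U(d,L,l)$, with these properties.

1. The law $(T_u)_\#\mathcal N$ is within $\epsilon$ of $\pi$ in both $W_2$ and total variation.
2. For all $\boldsymbol\Omega,\tilde{\boldsymbol\Omega}$, we have $|T_u(\boldsymbol\Omega)-T_{\tilde u}(\tilde{\boldsymbol\Omega})|\le(1+\nu)|\boldsymbol\Omega-\tilde{\boldsymbol\Omega}|+2\Delta_h$.
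3. The dimension $N$, and the number of gradient evaluations needed to compute any value of $T_u$, are at most
$$C_l\big(d+L+\nu^{-1}+\log(1/\epsilon)\big)^{C'(l+1)},$$
where $C'$ is absolute and $C_l$ depends only on $l$.

For a general convexity constant $m$, the constants in item 2 become $(1+\nu)/\sqrt m$ and $2/m$. The Gaussian target shows that $1+\nu$ cannot be replaced by a number below $1-\epsilon$.

### 4.2 Lower bounds

**Proposition 5.** Let $\epsilon$ be small. Consider samplers on the line that have total variation error at most $\epsilon$ for every smooth $u$ with $u'(0)=0$ and $1\le u''\le3$. Suppose that they make at most $Q$ queries to $(u,u')$ on every run. For an absolute constant $c>0$:

1. every such sampler has $Q\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$;
2. if the output is a nondecreasing function of a single Gaussian variable, then $Q\ge c\,\epsilon^{-1/2}$.

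On the line, the Brenier map of [4] and the heat flow map of [11] are both the increasing rearrangement. So the polylogarithmic cost in Corollary 4 requires a different kind of map.

### 4.3 Comparison with related literature

The closest work is [15], whose setting we adopt and whose contraction argument we adapt. Theorem 3 replaces its rates $\epsilon^{-1}$ and $\epsilon^{-1/2}$ by $\operatorname{polylog}(1/\epsilon)$, without a Hessian assumption. The LSI constant in Theorem 2 is within a factor $(1+\nu)^2$ of the optimal constant for the class. As in [15], the friction grows with the taming radius.

To our knowledge, no earlier sampler combines polylogarithmic accuracy with contraction for every seed, or with a dimension-free Lipschitz bound in the noise, even when $l=0$.

- The high-accuracy methods of [1, 5, 6] have far better dimension dependence than ours, but rely on discontinuous accept/reject decisions.
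- The bounds of [9], which builds on [20], contain an arbitrarily small but positive power of $1/\epsilon$.
- The collocation method of [13] is polylogarithmic in $1/\epsilon$ under additional structure and smoothness.
- The Lipschitz transports of [4, 11, 16] are exact, but come without query bounds.

Several of our ingredients are known. Conditioning on $x+sv$ is the Gaussian augmentation of the proximal sampler [12]. Random evaluation points appear in [3, 22], and the quarter-circle identity behind the kick is due to Maurey and Pisier [21]. Estimating an exponential by products of independent estimators goes back at least to [24], and [5] uses it with line integrals of $\nabla u$ for rejection sampling. Rotating by a data-dependent angle recalls elliptical slice sampling [18], and correcting a density through a Poisson equation recalls Moser's method [8]. Proposition 5(1) uses the polynomial method [19].

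The new elements are step (C) and the estimator (5), which is small in Lipschitz norm although the Hessian is rough.

We do not know whether $\nu=0$ is possible at polylogarithmic cost, or what the best dependence on $d$ is.

## 5 Proof strategy

### 5.1 Removing the bias

Under $\Pi$, the law of $v$ given $y=x+sv$ is $\pi_y^-$, where

$$\pi_y^\sigma(dv)\propto e^{-u(y+\sigma sv)}\,d\mathcal N(v).$$

If the middle steps of (4) turned $\pi_y^-$ into $\pi_y^+$, the scheme would preserve $\Pi$ exactly. The two kicks achieve this to first order in $s$.

Step (C) removes what is left. For $|\phi|\le1/3$, the conditional law of $\theta$ is

$$\mathsf m_\phi=\mathsf m_0+\phi\,(\delta_\beta-\delta_0),\qquad \mathsf m_0=\tfrac13\big(\delta_0+\delta_\beta+\operatorname{Unif}(0,\beta)\big), \tag{8}$$

where $\delta_0,\delta_\beta$ are Dirac masses. The angle passes continuously from $0$ to $\beta$, and the law of this passage does not depend on $\phi$. The output law is therefore *affine* in $\phi$, so an unbiased estimate of the required correction is as good as its exact value. The sum in (5) is a Neumann series for that correction.

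### 5.2 Keeping the contraction

The defect to be corrected has size $s^2$, together with its Lipschitz constant. The Neumann series costs a factor $\beta^{-2}$, and the angle carries a factor $\beta$. Up to powers of $H$, step (C) thus has Lipschitz constant $s^2/\beta+\beta^2$ in the state and $\beta$ in the noise.

With $\beta=s^{2/3}$, these are of order $s^{4/3}$ and $s^{2/3}$. They are small compared with the contraction per step, of order $s$, and with the thermal noise, of order $s^{1/2}$.

## 6 Proof section

### 6.1 Proof of Lemma 1

On $B(0,3r)$ we have $\operatorname{Lip}(g_0)\le r(7r)^l$ and $|g_0|\le4r^2(7r)^l$. Both are at most $H/12$. This gives the stated bounds on $g_r$. The identity on $B(0,r)$ and the bound by $\Delta_h$ are immediate.

Since $g_r$ is Lipschitz, monotonicity can be checked on its Jacobian almost everywhere. The field $g_0$ is monotone by Assumption 1. The Jacobian of $\mathsf p_{3r}-\mathsf p_r$ is positive semidefinite, and is at least $\frac12I_d$ on the annulus $2r<|x|<3r$. The remaining term comes from differentiating the cutoff. It is supported in this annulus and has norm at most $H/(12r)=\frac12\cdot\frac H{6r}$. $\square$

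### 6.2 Regularity of the corrector

Let $\mathcal D$ be the set of inputs $(y,v,\omega,g)$ with $|y|,|v|,|\omega|\le H^2$ and $\|g\|_\infty,\operatorname{Lip}(g)\le H$. We give it the distance $|\Delta y|+|\Delta v|+|\Delta\omega|+\|\Delta g\|_\infty$, where $\Delta$ denotes the difference between two inputs.

**Lemma 2.** On $\mathcal D$ we have $|\phi|\le1/3$, and (4)–(5) evaluate $g$ only within distance $1$ of $y$. For any two inputs in $\mathcal D$,

$$|\Delta e_0|+s\sum_{i=1}^2\big(|\Delta w_i|+|\Delta e_i|\big)\le H^C\Big[s^{4/3}\big(|\Delta y|+|\Delta v|+\|\Delta g\|_\infty\big)+s^{2/3}|\Delta\omega|\Big]. \tag{9}$$

*Proof.* For a function $F$ on $\mathcal D$, let $\|F\|=\sup|F|+\operatorname{Lip}(F)$. Write $F\prec s^j$ if $\|F\|\le H^Cs^j$.

This norm is submultiplicative, and $\|g(F)\|\le2H(1+\|F\|)$. The relation $F\prec1$ is preserved by $\sin$, $\cos$, $\Phi$ and $\operatorname{clip}$.

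Let $X\prec1$. By (3), we have $a,b\prec1$ and $k(a)\prec s$. The differences $\Psi_\sigma^{\pm1}(X)-X$, $v_\sigma-v'$ and $v_\sigma-\tilde v$ are all $\prec s$. Hence

$$\hat M,\ \hat\ell,\ \hat D\prec s,\qquad \hat R\prec s^2 .$$

In particular $\|\hat D_j\|\le1$ for all $j$. Submultiplicativity then gives $\|\mathsf e_n^\pm\|\le e\max_j\|\hat D_j\|^n$ for $n=0,1,2$. It follows that

$$\hat q(X),\ \hat p(X)\prec s^2,\qquad \hat\rho(X)\prec1 .$$

For $c\in[0,1]$, both $c\cos\theta'$ and $(1-c^2\cos^2\theta')^{1/2}$ are $1$-Lipschitz in $\theta'$. So all the points at which the estimators in (5) are evaluated are $\prec1$, uniformly in $j$. Since $K\le3Hs^{-4/3}$, we get

$$\phi\prec s^{2/3},\qquad \theta\prec s^{2/3}.$$

Thus $|\phi|\le1/3$. Every evaluation point of $g$ has the form $y\pm sa$ with $a\prec1$, so it lies within distance $1$ of $y$.

We also obtain $w_i\prec1$, $e_1,e_2\prec s$, and
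$$e_0=(\cos\theta-1)v_2+\Xi_v\sin\theta\prec s^{2/3}.$$
This proves (9) when only $\omega$ varies.

Now fix $\omega$. Then $w_1$ is constant, $w_2$ varies only through $\theta$, and $|\Delta\theta|\le3\beta|\Delta\phi|$. Moreover,
$$|\Delta e_0|\le\beta^2|\Delta v_2|+H^C|\Delta\theta|.$$
Both $\beta^2$ and $\beta s^{2/3}$ equal $s^{4/3}$, which proves (9) in this case. The general case follows from the triangle inequality. $\square$

### 6.3 Proof of contraction and of the log-Sobolev inequality

Compare one step from $(z,\Omega,u)$ with one step from $(\tilde z,\tilde\Omega,\tilde u)$. Let $(\Delta x^+,\Delta v^+)$ be the difference of the outputs. Call a vector a *remainder* if its norm is at most

$$H^C\big[s^{4/3}(|\Delta z|+\Delta_h)+s^{2/3}|\Delta\Omega|\big].$$

Projections are $1$-Lipschitz, so (9) applies to the coefficients used by the scheme. We also have $\eta=1-\gamma\lambda+\mathcal O(H^Cs^2)$ and $\sqrt{1-\eta^2}=\sqrt{2\gamma\lambda}+\mathcal O(H^Cs^{3/2})$. Subtracting the two instances of (6) gives, up to remainders,

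$$\Delta x^+=\Delta x+\lambda\Delta v,\qquad \Delta v^+=(1-\gamma\lambda)\Delta v-\lambda F+\sqrt{2\gamma\lambda}\,\Delta\xi+\lambda\mathsf d .$$

Here $\mathsf d=-\frac12\sum_iw_i(g_r-\tilde g_r)(\tilde y+\tilde e_i)$, so $|\mathsf d|\le\alpha_0\Delta_h$, and

$$F=\Delta x+\tfrac12\sum_{i=1}^2w_i\big[g_r(x+sv+e_i)-g_r(\tilde x+sv+e_i)\big].$$

The weights $w_i$ lie in $[0,\alpha_0]$. Lemma 1 therefore gives $\langle F,\Delta x\rangle\ge|\Delta x|^2$ and $|F|\le H|\Delta x|$.

Hence $F=A\Delta x$ for a matrix $A$ with $\|A\|_{op}\le H$ whose symmetric part is at least $I_d$. One may take a multiple of $I_d$ plus a skew matrix acting in the span of $\Delta x$ and $F$. In particular,
$$\|I_d-\kappa A\|_{op}\le1-\kappa+\kappa^2H^2 .$$

Put $\mathsf x=\Delta x+\Delta v/\gamma$ and $\mathsf v=\Delta v/\gamma$. Up to remainders,

$$\begin{aligned}
\mathsf x^+&=(I_d-\kappa A)\mathsf x+\kappa A\mathsf v+\sqrt{2\kappa}\,\Delta\xi+\kappa\mathsf d,\\
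\mathsf v^+&=(1-H^4\kappa)\mathsf v-\kappa A(\mathsf x-\mathsf v)+\sqrt{2\kappa}\,\Delta\xi+\kappa\mathsf d .
\end{aligned}$$

Since $\kappa=2s/H^2$, the choice of $c_0$ absorbs the remainders. With
$$\mathsf f=(1+H^{-1})\sqrt{2\kappa}\,|\Delta\Omega|+1.6\,\kappa\Delta_h,$$
we obtain

$$\begin{aligned}
|\mathsf x^+|&\le(1-\kappa+\kappa/H)|\mathsf x|+2H\kappa|\mathsf v|+\mathsf f,\\
|\mathsf v^+|&\le(1-H^4\kappa/2)|\mathsf v|+2H\kappa|\mathsf x|+\mathsf f .
\end{aligned} \tag{10}$$

Now $\|\Delta z\|_\gamma=|\mathsf x|+H^{-2}|\mathsf v|$. Combining the two lines with these weights gives

$$\|\Delta z^+\|_\gamma\le\big(1-(1-3/H)\kappa\big)\|\Delta z\|_\gamma+(1+H^{-2})\mathsf f . \tag{11}$$

Taking $\mathsf f=0$ proves Theorem 1.

For Theorem 2, we iterate from $\Delta z_0=0$. For $\varrho\in(0,1)$, Cauchy–Schwarz gives

$$\sum_{j<n}(1-\varrho)^{n-1-j}\,\mathsf f_j\le(1+H^{-1})\sqrt{\frac{2\kappa}{\varrho(2-\varrho)}}\;|\Delta\boldsymbol\Omega|+\frac{1.6\,\kappa}\varrho\,\Delta_h .$$

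Use this in (11) with $\varrho=(1-3/H)\kappa$. It yields, for all $n$,
$$|\mathsf x_n|\le(1+C/H)\big(|\Delta\boldsymbol\Omega|+1.6\,\Delta_h\big).$$

Use it again in the second line of (10), with $\varrho=H^4\kappa/2$. It yields
$$|\Delta v_n|=H^2|\mathsf v_n|\le(2+C/H)|\Delta\boldsymbol\Omega|+(C/H)\Delta_h .$$

Finally, $|\Delta x_n|\le|\mathsf x_n|+|\mathsf v_n|$ and $H\ge r_l/\nu$. This proves both Lipschitz bounds.

The Gaussian measure satisfies an LSI with constant $2$, and a Lipschitz map multiplies this constant by at most the square of its Lipschitz constant [2]. The two LSIs follow. $\square$

## 7 Convergence of the tamed ABOCBA scheme

### 7.1 Exact identities for the kicks

The field $g_r$ need not be a gradient outside $B(0,r)$. For the analysis only, we replace it by one that is.

Choose a $C^1$ cutoff with values in $[0,1]$ that equals $1$ on $B(0,r)$, vanishes outside $B(0,3r)$ and has gradient bounded by $1/r$. Let $f$ be its product with $u-u(0)-|x|^2/2$. Then $g^\circ=\nabla f$ is continuous, is bounded by $H$, and equals $g_r$ on $B(0,r)$.

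Fix $|y|\le3r/4$. In this subsection all objects in (3)–(5) are built from $g^\circ$, without projections. Define

$$\ell_\sigma(v)=\sigma\big(f(y+\sigma sv)-f(y)\big),\qquad \bar\ell_\sigma=\int\ell_\sigma\,d\mathcal N,$$
$$V_\sigma(v)=s\langle y,v\rangle+\tfrac{\sigma s^2}2|v|^2+\ell_\sigma(v).$$

Then $\nabla\ell_\sigma=k$. Whenever $|y+\sigma sv|\le r$, we have $\sigma V_\sigma(v)=u(y+\sigma sv)-u(y)$. By the symmetry $v\mapsto-v$,

$$\bar\ell_-=-\bar\ell_+,\qquad \int e^{V_-}d\mathcal N=\int e^{-V_+}d\mathcal N=:Z. \tag{12}$$

For each sign, define the following functions of $X$:

$$\begin{aligned}
S&=\tfrac12\big(|\Psi_\sigma(X)|^2-|X|^2\big), & D&=S+V_\sigma(v_\sigma),\\
M&=-\alpha_0\langle b,k(a)\rangle+\ell_\sigma(\tilde v)-\bar\ell_\sigma, & R&=D-M-\bar\ell_\sigma .
\end{aligned}$$

We attach the sign as a subscript when needed.

**Lemma 3.**

1. The kick $\Psi_\sigma$ pushes $F\,d\mathcal N$ forward to $(Fe^S)\circ\Psi_\sigma^{-1}\,d\mathcal N$.
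2. The means of $\hat M,\hat\ell,\hat R,\hat D$ over $\vartheta$ are $M,\bar\ell_\sigma,R,D$, respectively.
3. For every $v'$, we have $\int M\circ\Psi_\sigma^{-1}(v',\zeta',t)\,d\mathcal N(\zeta',t)=0$.

*Proof.* (1) This holds because $\Psi_\sigma$ preserves Lebesgue measure.

(2) The mean of $\Lambda(a_1,a_2)$ over $\tau$ is $\ell_\sigma(a_1)-\ell_\sigma(a_2)$. This handles $\hat M$ and $\hat\ell$. By (3),
$$|v|^2+|\zeta|^2=|a|^2+|b+\alpha_0k(a)|^2,\qquad |\tilde v|^2+|\zeta'|^2=|a|^2+|b|^2 .$$
Hence
$$S=-s\langle y,v'\rangle-\tfrac{s^2}2|y|^2-\alpha_0\langle b,k(a)\rangle-\tfrac{\alpha_0^2}2|k(a)|^2 .$$
Substituting this into $R=S+V_\sigma(v_\sigma)-M-\bar\ell_\sigma$ gives exactly the mean of $\hat R$.

(3) Fix $v'$ and $\zeta'$, and hence $\tilde v=v'+sy$. The angle $\alpha$ is uniform on $[0,\alpha_0]$. The point $a=\tilde v\cos\alpha+\zeta'\sin\alpha$ moves from $\tilde v$ to $\zeta'$, with $\partial_\alpha a=-b$. The mean of $-\alpha_0\langle b,k(a)\rangle$ is therefore
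$$\int_0^{\alpha_0}\partial_\alpha\ell_\sigma(a)\,d\alpha=\ell_\sigma(\zeta')-\ell_\sigma(\tilde v).$$
Averaging over $\zeta'$ proves the claim. $\square$

We now introduce two densities with respect to $\mathcal N$:

$$q(v')=\int e^{D_-}\circ\Psi_-^{-1}(v',\zeta',t)\,d\mathcal N(\zeta',t),\qquad p=e^{-D_+}(1+M_+).$$

The second may change sign. By Lemma 3, they have the following properties.

- **(a)** The first kick takes $e^{V_-(v)}d\mathcal N(X)$ to a measure whose velocity marginal is $q\,d\mathcal N$.
- **(b)** The second kick takes $p\,d\mathcal N$ to $e^{-V_+(v')}(1+M_+\circ\Psi_+^{-1})\,d\mathcal N$, whose velocity marginal is $e^{-V_+}d\mathcal N$.

In particular, both $q$ and $p$ have integral $Z$.

Let $\exp_H$ be the Taylor polynomial of degree $H$ of the exponential. The $\vartheta_j$ are independent, so at each fixed $X$,

$$\begin{aligned}
\mathbb E\hat q&=\exp_H(D_-)-M_--(1+\bar\ell_-),\\
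\mathbb E\hat p&=\exp_H(-D_+)(1+M_+)-(1-\bar\ell_+),\\
\mathbb E\hat\rho&=\exp_H(-D_-).
\end{aligned} \tag{13}$$

The two constants in parentheses coincide, by (12). They therefore cancel in (5).

### 7.2 The one-step error

**Proposition 6.** If $|y|\le3r/4$ and $v\sim\pi_y^-$, the velocity $v^+$ computed by the tamed scheme satisfies
$$\|\mathcal L(v^+)-\pi_y^+\|_{TV}\le H^{C'}e^{-H}.$$

*Proof.* We write $\approx$ for equality up to $H^{C'}e^{-H}$. Under $\mathbb E$, the pair $(v,\omega)$ is standard Gaussian.

**Step 1: integrability.** We have $|k|\le sH$ and $|\Psi_\sigma^{\pm1}(X)-X|\le1$. The functions $V_\sigma,S,D,M,R$ are bounded by $H^Cs(1+|X|^2)$, and the estimators in Lemma 3(2) by $H^Cs(1+|X|^2+|\chi|^2)$. All the points occurring in (5) have norm at most $C(1+|v|+|\omega|)$.

Hence, for a suitable $C$, the function
$$\mathcal E=\exp\big(H^Cs(1+|v|^2+|\omega|^2)\big)$$
satisfies $e^{|V_\sigma(v)|}\le\mathcal E$ and $|\phi|\le5K\mathcal E$. The dimension is at most $H^2$, so the choice of $c_0$ ensures $\mathbb E\mathcal E^8\le2$. The same bounds give $Z\ge1/2$ and $\|q\|_2+\|p\|_2\le C$.

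The event $\mathcal B=\{|(v,\omega)|>H^2\}$ has probability at most $e^{-4H}$. By Cauchy–Schwarz, $K\,\mathbb E[\mathcal E^4\mathbf 1_{\mathcal B}]\approx0$. We shall also use

$$|e^x-\exp_H(x)|\le e^{-H}e^{e|x|}\qquad(x\in\mathbb R). \tag{14}$$

**Step 2: removing the taming.** Outside $\mathcal B$ the projections do nothing. By Lemma 2, all evaluation points then lie in $B(0,r)$. So $v^+$ equals the velocity $v_4$ computed from $g^\circ$, and $|\phi|\le1/3$.

The unnormalized density $e^{u(y)-u(y+\sigma sv)}$ of $\pi_y^\sigma$ equals $e^{-\sigma V_\sigma(v)}$ for $|v|\le H^2$. By convexity it is at most $e^{sH|v|}$ everywhere. The two densities are thus equal in $L^1(\mathcal N)$ up to $\approx0$.

In view of (12) and (b), it now suffices to prove

$$\mathbb E\big[e^{V_-(v)}F(X_3)\big]\approx\int Fp\,d\mathcal N, \tag{15}$$

uniformly over measurable $F$ with $|F|\le1$.

**Step 3: the affine formula.** Let $\mathsf O=\mathsf O_{\cos\beta}$ and $\bar{\mathsf O}=\int\mathsf O_{\cos\theta}\,\mathsf m_0(d\theta)$. Integrate over $(t_0,\Xi)$, which is independent of $(v,X_2,\phi)$.

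Formula (8) is exact when $|\phi|\le1/3$. Otherwise it errs by at most $2+2|\phi|$ against functions bounded by $1$, and this happens only on $\mathcal B$. By Step 1,

$$\mathbb E\big[e^{V_-}F(X_3)\big]\approx\mathbb E\big[e^{V_-}\bar{\mathsf O}F(X_2)\big]+\mathbb E\big[e^{V_-}\phi\,(\mathsf O-\mathrm{Id})F(X_2)\big]. \tag{16}$$

Regard $q$ as a function on $\mathbb R^{2d+1}$. By (a), under the weight $e^{V_-}$ the vector $X_2$ has density $\mathsf O_\eta q$. The first term on the right of (16) is therefore $\int F\,\bar{\mathsf O}\mathsf O_\eta q\,d\mathcal N$.

**Step 4: the correction.** Put

$$J=\bar{\mathsf O}\mathsf O_\eta q-p,\qquad \psi=\sum_{j=0}^{K-1}\mathsf O^jJ .$$

Given $(X_0,\xi,\zeta_2,t_2)$, the two factors in (5) are independent. The first has conditional mean $\exp_H(-D_-(X_0))$. The second has a conditional mean of the form $\psi_H(X_2)$.

By (13) and Lemma 3(3), the function $\psi_H$ is obtained from $\psi$ by replacing $\exp$ with $\exp_H$ in the definitions of $q$ and $p$. Using (14), Step 1 and the $L^1$-contractivity of the operators, we get
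$$\|\psi_H-\psi\|_{L^1(\mathcal N)}\le CKe^{-H}\approx0 .$$

By (14) and Step 1 again, we may replace $\exp_H(-D_-)$ by $e^{-D_-}$ in the second term of (16). The weight then becomes
$$e^{V_-(v)-D_-(X_0)}=e^{-S_-(X_0)}.$$
Under this weight, $\Psi_-(X_0)$ is standard Gaussian by Lemma 3(1), and hence so is $X_2$. The second term of (16) is thus

$$\approx\int\psi\,(\mathsf O-\mathrm{Id})F\,d\mathcal N=\int F\,(\mathsf O^KJ-J)\,d\mathcal N .$$

Adding the two terms, we find
$$\mathbb E\big[e^{V_-}F(X_3)\big]\approx\int F\,(p+\mathsf O^KJ)\,d\mathcal N .$$

Finally, $\int J\,d\mathcal N=Z-Z=0$. Therefore
$$\|\mathsf O^KJ\|_2\le C\cos^K\beta\le Ce^{-K\beta^2/2}\le Ce^{-H}.$$
This proves (15). $\square$

**Corollary 7.** We have $\|\Pi P-\Pi\|_{TV}\le H^{C'}\delta$ and $W_2(\Pi P,\Pi)\le H^{C'}\delta^{1/4}$.

*Proof.* Under $\Pi$, the variable $y=x+sv$ has law $\pi*\mathcal N(0,s^2I_d)$, and $v$ has conditional law $\pi_y^-$. If $v^+$ had conditional law $\pi_y^+$, the pair $(y,v^+)$ would have density proportional to $e^{-u(y+sv^+)-|v^+|^2/2}$. Then $(y+sv^+,v^+)$ would have law $\Pi$.

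By (2), $\mathbb P(|y|>3r/4)\le2\delta$. So Proposition 6 gives the first bound for the step without the noise $\delta G$. Adding that noise moves $\Pi$ in total variation by at most
$$\delta\,\mathbb E|G|\;\mathbb E_\Pi\big(|h(x)|+|v|\big)\le H^C\delta .$$

For the second bound, (6) gives $|\mathcal F_u(z,\Omega)|\le H^C(1+|z|+|\Omega|)$. Hence $\Pi$ and $\Pi P$ have fourth moments at most $H^C$. Now apply the inequality
$$W_2^2(\mu,\mu')\le2\int|z|^2\,d|\mu-\mu'|$$
from [23, Theorem 6.15], followed by Cauchy–Schwarz. $\square$

### 7.3 Convergence in Wasserstein distance and total variation

*Proof of Theorem 3.* By Theorem 1, $P$ contracts the $2$-Wasserstein distance of the norm $\|\cdot\|_\gamma$ by the factor $1-\kappa/2$. Sum the one-step errors of Corollary 7 and use (7). For every $n$, this gives

$$W_2(\mu P^n,\Pi)\le4\gamma^2(1-\kappa/2)^nW_2(\mu,\Pi)+H^{C'}\delta^{1/4}. \tag{17}$$

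For $n\ge n_0$ we have $(1-\kappa/2)^n\le e^{-H/2}\le\delta^2$.

For total variation, let $\mu'=\mu P^{n-n_0}$. Couple $\mu'$ and $\Pi$ optimally, and run $n_0$ steps from both with the same seeds. Just before the last noise $\delta G$ is added, the two states are at $L^2$ distance at most $4\gamma^2\delta^2W_2(\mu',\Pi)$.

That noise is independent of both states. Two Gaussians with covariance $\delta^2I_{2d}$ and means $z,\tilde z$ are within $|z-\tilde z|/\delta$ in total variation. Hence
$$\|\mu P^n-\Pi P^{n_0}\|_{TV}\le4\gamma^2\delta\,W_2(\mu',\Pi).$$

A telescoping sum and Corollary 7 give
$$\|\Pi P^{n_0}-\Pi\|_{TV}\le n_0H^{C'}\delta .$$

Bound $W_2(\mu',\Pi)$ by (17) and recall that $n_0\le H^{C'}$. Both distances in the theorem are then at most $H^{C'}e^{-r^2/64}(1+W_2(\mu,\Pi))$. The choice of $r_l$ concludes the proof. $\square$

## 8 Proof of the lower bounds

*Proof of Proposition 5.* Fix a smooth nonzero $\varphi\ge0$, supported in $(0,1)$, with $|\varphi''|\le1$. For $\mathbf b\in\{0,1\}^n$, let

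$$u_{\mathbf b}(x)=x^2+\sum_{i=1}^n\mathbf b_i\,n^{-2}\varphi(nx-i+1),$$

and let $\pi_{\mathbf b}$ be the corresponding target. These potentials are admissible, and each query reveals at most one bit of $\mathbf b$.

The bumps have disjoint supports. So the normalizing constant is affine in $\mathbf b$:
$$Z(\mathbf b)=Z_0-\sum_ia_i\mathbf b_i\ge Z_0/2,\qquad a_i\ge c\,n^{-3}.$$
Moreover,
$$\Gamma(\mathbf b):=\pi_{\mathbf b}\big((-\infty,0]\big)=\frac{Z_0}{2Z(\mathbf b)}.$$

(1) Take $n=Q+1$. For each value of its randomness, the sampler is a decision tree of depth at most $Q$ in the bits. The probability that its output is nonpositive is therefore a polynomial in $\mathbf b$ of degree less than $n$. The alternating sum of such a polynomial over the cube vanishes. Thus

$$2^n\epsilon\ge\sum_{\mathbf b}(-1)^{n-|\mathbf b|}\,\Gamma(\mathbf b)=\int_{[0,1]^n}\partial_1\cdots\partial_n\Gamma\ \ge\ \frac{n!}2\prod_{i=1}^n\frac{a_i}{Z_0}.$$

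This gives $\log(1/\epsilon)\le Cn\log(2n)$, which proves the first claim.

(2) Take $n=2Q$. Let $x_0$ be the output for the potential $u_0$ when the Gaussian variable equals $0$. Let $\mathbf b$ indicate the bumps that this run does not query; there are at least $Q$ of them.

The same run on $u_{\mathbf b}$ also returns $x_0$. By monotonicity, $x_0$ is a median of both output laws. So both $\pi_0$ and $\pi_{\mathbf b}$ give $(-\infty,x_0]$ a mass within $\epsilon$ of $1/2$.

The interval between $0$ and $x_0$ therefore has $\pi_0$-mass at most $\epsilon$. Since $\pi_{\mathbf b}\le2\pi_0$, it has $\pi_{\mathbf b}$-mass at most $2\epsilon$. Hence

$$3\epsilon\ge\Gamma(\mathbf b)-\frac12=\frac{\sum_ia_i\mathbf b_i}{2Z(\mathbf b)}\ge c\,Q^{-2}. \qquad\square$$
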